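# Optimal switching among k modes over T periods takes exp((kT)^{1/2+o(1)}) simulations when log T ≪ k ≤ T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldberg showed that path-dependent optimal stopping can be solved to any fixed accuracy in time polynomial in the horizon $T$, given only a conditional simulator. They asked how far this extends to stochastic control, and what lower bounds hold. We study these questions for optimal switching among $k$ modes, with per-period costs in $[0,1]$ driven by an arbitrary uncontrolled process. Optimal stopping is a special case with $k=2$.

We give an algorithm that finds the value and a policy to absolute accuracy $\epsilon$ with $\exp(O(\sqrt{kT}\log^2(2kT/\epsilon)))$ simulator calls. It applies more generally to multistage stochastic programs with bounded, Lipschitz, convex costs on a $k$-dimensional cube. We then show that the square root is optimal. For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ such that, whenever $C_\eta\log T\le k\le T$, every algorithm needs $2^{(kT)^{1/2-\eta}}$ calls to reach accuracy $1/3$. Thus logarithmically many modes already rule out a polynomial scheme. For $T\ge 2^k$ and $k$ above an absolute constant, we prove a lower bound of $T^{2^{\Omega(k)}}$, which is doubly exponential in the number of modes. The lower bounds are unconditional and concern simulator calls.

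*Key words:* optimal switching, multistage stochastic programming, non-Markovian, nested conditional expectations, simulation, sample complexity, lower bounds

## 1. Introduction

### 1.1. Overview of problem and literature

Many contracts give their holder more choices than when to stop. A mine can be opened, idled or abandoned, a plant can run on several fuels, and a storage facility can be held at several levels. Such problems are modeled as optimal switching (Brennan and Schwartz (1985), Carmona and Ludkovski (2008)). A controller moves among $k$ modes and pays costs determined by a process $\mathbf Y$ which it observes but does not influence. That process may be high-dimensional and non-Markovian, and is often available only through a simulator.

The general methods in this setting have guarantees exponential in the horizon $T$. This is true of sparse sampling (Kearns et al. (2002)), sample average approximation (Shapiro (2006), Swamy and Shmoys (2012)), dynamic stochastic approximation (Lan and Zhou (2021)), and recursive multilevel estimators (Zhou et al. (2021), Şen et al. (2026)). Dual dynamic programming avoids this dependence when the stages are independent (Lan (2022)).

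Chen and Goldberg (2018) broke the barrier for optimal stopping. They expanded the value in a series whose first $j$ terms need only $j$ nested conditional expectations and leave an error of at most $1/(j+1)$. For each fixed accuracy this yields a cost polynomial in $T$. Among their open directions are the extension to stochastic control in general and the proof of lower bounds. Cetin, Chen and Goldberg (2025) later treated online packing, at a cost of $\exp(\mathrm{poly}(1/\epsilon))$ per decision for an error of $\epsilon T$. Zhang and Jaillet (2025) developed a related recursive mirror descent for convex programs.

Less is known about limits. The lower bound of Kearns et al. (2002) uses exponentially many controlled states. The hardness results of Dyer and Stougie (2006) and Hanasusanto et al. (2016) concern explicitly described programs of growing dimension. None of these says what happens when the controlled state is small and all the complexity lies in $\mathbf Y$.

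### 1.2. Summary of state-of-the-art

To our knowledge, the published bounds for general switching at fixed absolute accuracy are exponential in $T$. No published result excludes a cost polynomial in both $k$ and $T$. We show that for $\log T\ll k\le T$ the logarithm of the optimal cost is $(kT)^{1/2+o(1)}$.

## 2. Main Results

### 2.1. Additional notations

Let $\mathbf Y=(Y_1,\dots,Y_T)$, let $Y_{[t]}=(Y_1,\dots,Y_t)$, and let $\mathcal F_t$ be the $\sigma$-field that $Y_{[t]}$ generates. As in Chen and Goldberg (2018), an algorithm learns about $\mathbf Y$ only through a simulator $\mathcal B$. The call $\mathcal B(t,\gamma)$ returns an independent complete path drawn conditionally on $Y_{[t]}=\gamma$, and $t=0$ gives an unconditioned path. Conditional expectations refer to the simulator's kernels, so that statements about them hold for every history. For any quantity $X_{t+1}$ we write $\bar X_t=E[X_{t+1}\mid\mathcal F_t]$. Logarithms are natural unless a base is shown.

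**Switching problems.** We are given costs $c_t(i,j)\in[0,1]$ for $i,j\in\{1,\dots,k\}$, which are known functions of $Y_{[t]}$, and an initial mode $I_0$. The value is
$$\mathrm{OPT}=\inf E\Big[\sum_{t=1}^T c_t(I_{t-1},I_t)\Big],$$
where the infimum is over adapted, possibly randomized, mode sequences.

**Convex programs.** Let $K=[0,1]^d$ and $L\ge1$. We are given $x_0\in K$ and costs $f_t:K\times K\to[0,L]$, again known functions of $Y_{[t]}$. Each $f_t$ is jointly convex and $L$-Lipschitz in the supremum norm. The value is $\mathrm{OPT}=\inf E[\sum_t f_t(x_{t-1},x_t)]$ over adapted $x_t\in K$. Set $V_{T+1}=0$ and
$$V_t(x)=\min_{x'\in K}\big(f_t(x,x')+\bar V_t(x')\big),$$
so that $\mathrm{OPT}=\bar V_0(x_0)$.

An *operation* is an arithmetic operation, a comparison, or an evaluation of $\exp$, $\log$ or a cost function. Bounds on numbers of calls are worst-case.

### 2.2. Algorithmic results

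**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any convex program and $\epsilon\in(0,1)$, and let $\lambda=\log(2dTL/\epsilon)$. Given $t$ and a history $Y_{[t]}$, one can compute a random function $\hat V$ on $K$ with*
$$E\sup_{x\in K}|\hat V(x)-\bar V_t(x)|\le\epsilon .$$
*The computation uses at most $C\sqrt{dT}\,\lambda$ levels of nesting, $\exp(C\sqrt{dT}\,\lambda^2)$ simulator calls, and $\exp(C\sqrt{dT}\,\lambda^2+Cd\lambda)$ operations. There is also a policy of expected cost at most $\mathrm{OPT}+\epsilon$, each of whose decisions obeys the same bounds.*

**Corollary 1.** *For any switching problem, one can estimate $\mathrm{OPT}$ with expected error at most $\epsilon$, and implement a policy of expected cost at most $\mathrm{OPT}+\epsilon$. The bounds are those of Theorem 1 with $d=k$, $\lambda=\log(2kT/\epsilon)$ and a larger absolute constant $C$.*

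When $d\le T$, the number of operations has the same form as the number of calls.

### 2.3. Lower bounds

Say that an algorithm *estimates the value* if, on every instance, its output is within $1/3$ of $\mathrm{OPT}$ with probability at least $2/3$.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there is $C_\eta$ such that the following holds whenever $T\ge2$ and $C_\eta\log T\le k\le T$. Consider switching problems with $k$ modes, horizon $T$ and costs in $\{0,1\}$.*

1. *Every algorithm that estimates the value needs at least $2^{(kT)^{1/2-\eta}}$ simulator calls.*
2. *Every policy whose expected cost is at most $\mathrm{OPT}+1/2$ on all instances needs that many calls before its first decision.*

Let $\mathrm{SC}(k,T)$ be the least number of calls with which one can estimate the value of switching problems with $k$ modes and horizon $T$.

**Corollary 2.** *If $T\to\infty$, $k/\log T\to\infty$ and $k\le T$, then*
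$$\log \mathrm{SC}(k,T)=(kT)^{1/2+o(1)}.$$
*The same holds for convex programs with $d=k$ and $L=2kT$.*

For example, $\lceil\log^2T\rceil$ modes take $\exp(T^{1/2+o(1)})$ calls, and $T$ modes take $\exp(T^{1+o(1)})$ calls. For fewer modes we have the following.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ such that $\mathrm{SC}(k,T)\ge T^{2^{ck}}$ whenever $k\ge k_0$ and $T\ge2^k$.*

So even at fixed accuracy, any extension of the Chen–Goldberg scheme to $k$ modes that is polynomial in $T$ must have degree exponential in $k$.

### 2.4. Outline of rest of paper

Section 3 proves Theorem 1 and Corollary 1. Section 4 builds the combinatorial objects behind the lower bounds, and Section 5 deduces Theorems 2 and 3 and Corollary 2. Section 6 concludes.

## 3. Annealed policy iteration and proof of Theorem 1

### 3.1. Simple intuition

We add an entropy penalty at inverse temperature $\beta$ and raise $\beta$ gradually. Two facts drive the algorithm. First, by convexity, a nearly optimal policy stays nearly optimal when $\beta$ grows by a factor $1+\Theta(1/\sqrt{dT})$. Second, one policy improvement step repairs the loss, however long the horizon. Each step costs one level of nesting. It also absorbs the simulation errors of earlier levels, so the sampling accuracy need not increase with the depth.

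This schedule is that of simulated annealing for deterministic convex problems (Kalai and Vempala (2006), Lovász and Vempala (2006)). Lemma 1 extends the underlying inequality (see also Fradelizi et al. (2016)) through nested conditional expectations. Local quadratic convergence of regularized policy iteration is known for discounted problems (Cen et al. (2022)). Lemma 3 is a version whose radius of convergence does not depend on the horizon.

### 3.2. The regularized value

Partition $K$ into $N=M^d$ equal cubes, and let $\mathcal X$ be the set of their centers. For $\beta>0$ and $x\in K$, set $\Phi_{T+1}=\Phi^\circ_{T+1}=0$ and
$$\Phi_t(x;\beta)=-\log\frac1N\sum_{x'\in\mathcal X}e^{-\beta f_t(x,x')-\bar\Phi_t(x';\beta)},$$
$$\Phi^\circ_t(x;\beta)=-\log\int_K e^{-\beta f_t(x,x')-\bar\Phi^\circ_t(x';\beta)}\,dx'.$$
Both are non-negative and $\beta L$-Lipschitz in $x$. Likewise $V_t$ is $L$-Lipschitz.

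**Lemma 1.** *For all $t$, $x$, $\beta>0$ and $\kappa\in(0,1/2]$,*
$$\beta V_t(x)\le\Phi_t(x;\beta)\le\beta V_t(x)+T\log N+\beta TL/M, \tag{1}$$
$$2\Phi_t(x;\beta)-\Phi_t(x;(1+\kappa)\beta)-\Phi_t(x;(1-\kappa)\beta)\le 2dT\kappa^2+4\beta TL/M. \tag{2}$$

*Proof:* For $u:\mathcal X\to\mathbb R$, the quantity $-\log(N^{-1}\sum e^{-u})$ lies between $\min u$ and $\min u+\log N$. Every point of $K$ is within $1/(2M)$ of $\mathcal X$, so restricting the minimum that defines $V_t$ to $\mathcal X$ costs at most $L/M$. Backward induction gives (1).

On each cell, the exponent in the definition of $\Phi_t^\circ$ differs from its value at the center by at most $\beta L/M$. Backward induction therefore gives
$$|\Phi_t(x;\beta)-\Phi_t^\circ(x;\beta)|\le\beta TL/M. \tag{3}$$

On the convex cone $\{(y,\beta):\beta>0,\ y\in\beta K\}$ define
$$\Psi_t(y,\beta)=\Phi^\circ_t(y/\beta;\beta)-d(T-t+1)\log\beta .$$
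The substitution $y'=\beta x'$ gives $\Psi_{T+1}=0$ and
$$\Psi_t(y,\beta)=-\log\int_{\beta K}\exp\big(-\beta f_t(y/\beta,y'/\beta)-\bar\Psi_t(y',\beta)\big)\,dy'.$$
The perspective $\beta f_t(y/\beta,y'/\beta)$ is convex in $(y,y',\beta)$, and conditional expectation preserves convexity. By Prékopa's theorem (1973), integrating some variables out of a log-concave function leaves a log-concave function. So every $\Psi_t$ is convex, by backward induction.

Restricting to the ray $y=\beta x$ shows that $\Phi_t^\circ(x;\beta)-d(T-t+1)\log\beta$ is convex in $\beta$. Hence the left side of (2), with $\Phi^\circ$ in place of $\Phi$, is at most $-dT\log(1-\kappa^2)\le2dT\kappa^2$. Applying (3) to each term completes the proof. *Q.E.D.*

### 3.3. Cooling and improving a policy

A *rule* $\pi$ draws, at each time $t$, a random stochastic matrix $P_t$ on $\mathcal X$. The law of $P_t$ depends on $Y_{[t]}$, and the draw uses fresh randomness. We write $\mathbb E$ for expectation over this draw. The regularized cost of $\pi$ is given by $W^\pi_{T+1}=0$ and
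$$W^\pi_t(x;\beta)=\mathbb E\sum_{x'\in\mathcal X}P_t(x,x')\Big(\beta f_t(x,x')+\log\big(NP_t(x,x')\big)+\bar W^\pi_t(x';\beta)\Big). \tag{4}$$
It is an affine function of $\beta$.

Let $P_t^*(x,x')\propto\exp(-\beta f_t(x,x')-\bar\Phi_t(x';\beta))$, and let $U_t=W_t^\pi-\Phi_t$. Substituting the formula for $P_t^*$ into (4) gives
$$U_t(x)=\mathbb E\Big[\mathrm{KL}\big(P_t(x,\cdot)\,\|\,P_t^*(x,\cdot)\big)+\sum_{x'}P_t(x,x')\bar U_t(x')\Big], \tag{5}$$
where $\mathrm{KL}$ is relative entropy. In particular $U_t\ge0$ for every $\beta$. The *excess* of $\pi$ at $\beta$ is the supremum of $U_t(x)$ over all times, histories and $x\in\mathcal X$.

**Lemma 2.** *Let $\kappa=1/(5\sqrt{dT})$ and $M\ge40\beta TL$. If $\pi$ has excess at most $2/5$ at $\beta$, then it has excess at most $1$ at $(1+\kappa)\beta$.*

*Proof:* Write $\beta_\pm=(1\pm\kappa)\beta$. Since $W^\pi$ is affine in $\beta$ and dominates $\Phi$,
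$$W^\pi(\beta_+)=2W^\pi(\beta)-W^\pi(\beta_-)\le2\Phi(\beta)+\tfrac45-\Phi(\beta_-).$$
By (2), the right side is at most $\Phi(\beta_+)+0.8+0.08+0.1$. *Q.E.D.*

**Lemma 3.** *Suppose $\pi$ has excess at most $1$ at $\beta$. Let $\pi'$ use the matrices*
$$P'_t(x,x')\propto\exp\big(-\beta f_t(x,x')-\hat Q_t(x')\big),$$
*where $\hat Q_t$ is random and satisfies $\mathbb E\max_{x'}|\hat Q_t(x')-\bar W_t^\pi(x';\beta)|\le\delta$ for every $t$ and history. Then $\pi'$ has excess at most $e^{-1}+4T\delta$ at $\beta$.*

*Proof:* Let $\psi(u)=u-e^{u-1}+e^{-1}$. On $[0,1]$ this function is concave and increasing, with $\psi(0)=0$ and $\psi(1)=e^{-1}$. Let $U$ and $U'$ correspond to $\pi$ and $\pi'$. We show by backward induction that
$$U'_t\le\psi(U_t)+4(T-t+1)\delta . \tag{6}$$
Both sides vanish at $t=T+1$.

Fix $t$, a history and $x$. Let $p^*=P_t^*(x,\cdot)$ and $p'=P'_t(x,\cdot)$, and write $p[u]$ for the mean of $u$ under $p$. Put
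$$a=-\log p^*[e^{-\bar U_t}].$$
By Jensen's inequality, $\mathrm{KL}(p\|p^*)+p[\bar U_t]\ge a$ for every distribution $p$. So (5) gives $0\le a\le U_t(x)\le1$.

Let $\zeta=\hat Q_t-\bar W_t^\pi$ and $\rho=\max|\zeta|$. Then $p'=p^*e^{-\bar U_t-\zeta}/Z$, where $e^{-a-\rho}\le Z\le e^{-a+\rho}$. It follows that
$$\mathrm{KL}(p'\|p^*)+p'[\bar U_t]=-\log Z-p'[\zeta]\le a+2\rho,$$
$$p'[e^{\bar U_t-1}]=\frac{p^*[e^{-\zeta}]}{eZ}\ge e^{a-1-2\rho}\ge e^{a-1}-2\rho .$$
Subtracting the second line from the first and adding $e^{-1}$, we obtain
$$\mathrm{KL}(p'\|p^*)+p'[\psi(\bar U_t)]\le\psi(a)+4\rho\le\psi(U_t(x))+4\rho .$$
The inductive hypothesis and concavity give $\bar U'_t\le\psi(\bar U_t)+4(T-t)\delta$. Inserting both bounds into (5) for $\pi'$ proves (6). The lemma follows because $\psi(U_t)\le e^{-1}$. *Q.E.D.*

### 3.4. Formal definition of the algorithm

Set
$$M=\lceil(240\,dT^2L/\epsilon)^2\rceil,\qquad \kappa=\frac1{5\sqrt{dT}},\qquad \beta_j=\frac{(1+\kappa)^j}{3TL},\qquad \delta=\frac1{160T}.$$
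Let $J$ be the first index with $\beta_J\ge3dT\log(M)/\epsilon$. Then $\beta_J\le6dT\log(M)/\epsilon$. Since $\log M\le\sqrt M$, this gives $M\ge40\beta_JTL$. Finally, let
$$R=T(\beta_JL+\log N),\qquad m=\lceil R^2\log(2N)/\delta^2\rceil .$$

We define rules $\pi^j$ and algorithms $\mathcal A^j$ together. The rule $\pi^0$ uses the uniform matrix. For $j\ge1$, the rule $\pi^j$ calls $\mathcal A^j(t,Y_{[t]})$ to obtain a vector $\hat Q$, and uses $P_t(x,x')\propto\exp(-\beta_jf_t(x,x')-\hat Q(x'))$.

**Algorithm $\mathcal A^j(t,\gamma)$.** Repeat the following $m$ times independently, and return the average of the resulting vectors $w\in\mathbb R^{\mathcal X}$.

1. Draw a path from $\mathcal B(t,\gamma)$, and set $w=0$.
2. For $s=T,T-1,\dots,t+1$, draw $P_s$ from the rule $\pi^{j-1}$ at the path's history up to time $s$. Then update, simultaneously for all $x\in\mathcal X$,
$$w(x)\leftarrow\sum_{x'}P_s(x,x')\big(\beta_jf_s(x,x')+\log(NP_s(x,x'))+w(x')\big).$$

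### 3.5. Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1:* Given the history up to time $s$, the matrix $P_s$ is independent of the rest of the path and of the matrices for later times. By (4), each vector $w$ therefore has mean $\bar W_t^{\pi^{j-1}}(\cdot;\beta_j)$. Its entries lie in $[0,R]$. By the maximal form of Hoeffding's inequality, the output $\hat Q$ of $\mathcal A^j$ satisfies
$$\mathbb E\max_x\big|\hat Q(x)-\bar W_t^{\pi^{j-1}}(x;\beta_j)\big|\le R\sqrt{\frac{\log(2N)}{2m}}\le\delta . \tag{7}$$

The rule $\pi^0$ has excess at most $\beta_0TL=1/3$ at $\beta_0$. Suppose $\pi^{j-1}$ has excess at most $2/5$ at $\beta_{j-1}$, where $j\le J$. By Lemma 2, it has excess at most $1$ at $\beta_j$. By (7) and Lemma 3, $\pi^j$ then has excess at most $e^{-1}+1/40<2/5$ at $\beta_j$. By induction, $\pi^{J-1}$ has excess at most $1$ at $\beta_J$.

Let $\hat Q$ be the output of $\mathcal A^J(t,Y_{[t]})$. Let $\hat V(x)$ be $\hat Q/\beta_J$ evaluated at the center of the cell containing $x$. Combining the excess bound with (1), (7) and the Lipschitz property of $\bar V_t$ gives
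$$E\sup_x|\hat V(x)-\bar V_t(x)|\le\frac{1+dT\log M+\frac1{40}+\delta}{\beta_J}+\frac L{2M}\le\frac{dT\log M+2}{\beta_J}\le\epsilon .$$

We have $J=O(\sqrt{dT}\lambda)$, $\log m=O(\lambda)$ and $\log N=O(d\lambda)$. The number $n_j$ of calls made by $\mathcal A^j$ satisfies $n_j\le m(1+Tn_{j-1})$ with $n_0=0$, so $n_J\le(2mT)^J$. Each sampled path accounts for $O(TN^2)$ operations. This proves the complexity bounds.

For the policy, compute a fresh $\hat V$ at each time $t$ with accuracy $\epsilon'=\epsilon/(3T)$. Move to a point $x_t\in\mathcal X$ that minimizes $f_t(x_{t-1},\cdot)+\hat V$. Given the past, the expectation of $f_t(x_{t-1},x_t)+\bar V_t(x_t)$ exceeds $V_t(x_{t-1})$ by at most $2\epsilon'+L/M\le3\epsilon'$. Summing over $t$ completes the proof. *Q.E.D.*

For switching, let $v_{T+1}=0$ and $v_t(i)=\min_j(c_t(i,j)+\bar v_t(j))$, so that $v_t\in[0,T]^k$. Let $e_i$ denote the $i$th unit vector.

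**Lemma 4.** *Each switching problem gives a convex program with $d=k$, $L=2kT$ and the same process $\mathbf Y$, such that $V_t(e_i)=v_t(i)$ for all $t$ and $i$.*

*Proof:* Define
$$f_t(x,x')=\max\big\{\langle x,u\rangle-\langle x',u'\rangle:\ u,u'\in[0,T]^k,\ \ u_i-u'_j\le c_t(i,j)\ \text{for all } i,j\big\}.$$
This function is convex and $2kT$-Lipschitz, with values in $[0,kT]$. The pair $(u,u')=(v_t,\bar v_t)$ is feasible, so backward induction gives $V_t(x)\ge\langle x,v_t\rangle$. Also $f_t(e_i,e_j)\le c_t(i,j)$, so backward induction gives $V_t(e_i)\le v_t(i)$. *Q.E.D.*

*Proof of Corollary 1:* Apply Theorem 1 to the program of Lemma 4. The linear program defining $f_t$ is the dual of a minimum-cost flow problem, so it takes $\mathrm{poly}(k)$ operations (Orlin (1993)). For the policy, use accuracy $\epsilon/(2T)$ and choose $I_t$ to minimize $c_t(I_{t-1},j)+\hat V(e_j)$ over $j$. The expected loss is at most $\epsilon/T$ per period. *Q.E.D.*

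## 4. Hiding a secret from the simulator

### 4.1. Simple intuition

We hide a secret $\theta$ in a table indexed by paths, so that no small set of entries says anything about it. The controller's mode is a *claim* about the secret. As coins are revealed, this claim is transformed into a claim about the table entry of the realized path. A true claim can always be kept true, while a false one rarely becomes true.

Repeating such a step makes the secret harder to learn, but gives a false claim more chances. We restore reliability by checking a claim twice. Done naively, this multiplies the number of modes, since one claim must be remembered while the other is checked. We instead give each remembered value its own time slot. This multiplies the horizon, but only adds to the number of modes.

Several ingredients are classical: secret sharing (Shamir (1979)), the random reduction of claims in the sum-check protocol (Lund et al. (1992)), and the alternation of amplification with alphabet reduction (Dinur (2007)). Recursive amplification at an additive cost in width appears in work on the coin problem (Braverman et al. (2021)).

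### 4.2. Tests

Let $A$ and $B$ be finite sets. A *test from $A$ to $B$* of *length* $\ell$ consists of the following.

- **Coins.** A random sequence $\omega=(\omega_1,\dots,\omega_\ell)$ with a known law on a finite set $\Omega$. Some coins may be constant.
- **Layers and moves.** Finite sets $S_0=A,S_1,\dots,S_\ell=B$. For each $t$ and $\omega_{[t]}$, there is a set of admissible moves from $S_{t-1}$ to $S_t$, with at least one leaving each state. The *width* is $\max_t|S_t|$.
- **Tables.** For each $\theta\in A$, a distribution $\mathcal G_\theta$ on functions $g:\Omega\to B$.

A *strategy* chooses $X_t\in S_t$ as a function of $\omega_{[t]}$, using admissible moves. It may depend on the table. We say that the test has *error* $\sigma$ and *depth* $D$ if the following hold for every $\theta$ and every $g$ in the support of $\mathcal G_\theta$.

- **(C)** From $X_0=\theta$, some strategy achieves $X_\ell=g(\omega)$ for every $\omega$.
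- **(S)** From any $X_0\neq\theta$, every strategy has $P(X_\ell=g(\omega))\le\sigma$.
- **(H)** For every $\Omega'\subseteq\Omega$ with $|\Omega'|<2^D$, the law under $\mathcal G_\theta$ of the table restricted to $\Omega'$ does not depend on $\theta$.

Every test satisfies (H) with $D=0$. By conditioning, (S) also covers strategies that use randomness independent of the coins.

**Lemma 5 (composition).** *A test from $A$ to $B$ and a test from $B$ to $B'$ can be composed into a test from $A$ to $B'$. Lengths add, depths add, and the width is the larger of the two widths. The error is $1-(1-\sigma_1)(1-\sigma_2)\le\sigma_1+\sigma_2$.*

*Proof:* Run the tests in order, with independent coins $\omega^1$ and $\omega^2$. Draw $g^1\sim\mathcal G^1_\theta$. Independently for each $\omega^1$, draw $g^2_{\omega^1}\sim\mathcal G^2_{g^1(\omega^1)}$. Set $g(\omega^1,\omega^2)=g^2_{\omega^1}(\omega^2)$. Properties (C) and (S) follow by applying those of the two tests in turn.

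For (H), let $|\Omega'|<2^{D_1+D_2}$. Call $\omega^1$ *heavy* if at least $2^{D_2}$ points of $\Omega'$ begin with it. Given $g^1$, the entries belonging to different $\omega^1$ are independent. Their law does not depend on $g^1(\omega^1)$ unless $\omega^1$ is heavy. So the law of the restriction to $\Omega'$ depends on $\theta$ only through the law of $g^1$ on the heavy points. There are fewer than $2^{D_1}$ of these. *Q.E.D.*

**Lemma 6 (two basic tests).**

1. *(Hashing.) For all $n$ and $n'$, there is a test from $\mathbb F_2^n$ to $\mathbb F_2^{n'}$ with length $1$, width $\max(2^n,2^{n'})$ and error $2^{-n'}$.*
2. *(Masking.) There is a test from $\mathbb F_2^n$ to itself with length $2n$, width $2^{n+1}$, error $2n2^{-n}$ and depth $1$.*

*Proof:* For hashing, the coin is a uniformly random linear map $H$. The only move is $x\mapsto Hx$, and the table is $g(H)=H\theta$. If $x\ne\theta$, then $H(x-\theta)$ is uniform.

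For masking, there are $n$ rounds of two steps each. In round $i$ the controller first moves from $x$ to a pair $(x,a)$, with $a\in\{0,1\}$ of its choice. Then a coin $z_i$ is drawn uniformly from the vectors outside the span of $z_1,\dots,z_{i-1}$. The controller must move to $x+az_i$. The table is
$$g(z)=\theta+\sum_i\alpha_iz_i,\qquad \alpha\ \text{uniform on }\{0,1\}^n .$$
Choosing $a=\alpha_i$ in round $i$ gives (C). The $z_i$ always form a basis, so each single entry is uniform, which gives (H).

For (S), let $\Delta_i$ be the difference between the state after round $i$ and $\theta+\sum_{l\le i}\alpha_lz_l$. If $\Delta_{i-1}\ne0$, then $\Delta_i=0$ requires $z_i=\Delta_{i-1}$. This has conditional probability at most $1/(2^n-2^{i-1})\le2^{1-n}$. *Q.E.D.*

### 4.3. Amplification by time-sharing

Let $\mathbb F$ be the field with $p=2^r$ elements, identified with $\mathbb F_2^r$ when convenient.

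**Lemma 7 (carrying a memory).** *Suppose a test from $\mathbb F$ to $\mathbb F$ has length $\ell$, width $w$, error $\sigma$ and depth $D$. Then there are coins, layers and moves leading from $\mathbb F^2$ to $\mathbb F^2$, of length $p\ell+2r$ and width at most $\max(w+p^2,p^3)$, which never change the second coordinate. For each value of that coordinate, they act on the first coordinate as a test with error $\sigma+r/p$ and depth $D$. The coins and the table distributions $\mathcal G'_\theta$ of this test do not depend on the second coordinate.*

*Proof:* Write the state as $(x,\mu)$, where $\mu\in\{0,1\}^r$ is the memory. The construction has two phases.

*Slots.* For each $s\in\{0,1\}^r$ in turn there is a slot of length $\ell$, with an independent copy $\omega^s$ of the given coins. A controller with $\mu\ne s$ must stay where it is during slot $s$. A controller with $\mu=s$ runs the given test on $x$. Only one value of $\mu$ is active at a time, so each layer has at most $w+p^2$ states.

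Draw independent tables $g_s\sim\mathcal G_\theta$, and put $y_s=g_s(\omega^s)$. After the slots, we read $x$ as a claim about $y_\mu$.

*Folding.* There are $r$ rounds of two steps each. Round $i$ has a fresh coin $z_i$, uniform on $\mathbb F$. It defines
$$y_s=y_{0s}+z_i\,y_{1s}\qquad\text{for strings } s \text{ of length } r-i .$$
Before the round, $x$ is a claim about $y_{bs}$, where $bs$ is the suffix of $\mu$ of length $r-i+1$. In the first step the controller names any value for $y_{(1-b)s}$. It then holds $(x_0,x_1,\mu)$ with $x_b=x$, which is one of $p^3$ states. In the second step $z_i$ is revealed, and it must move to $(x_0+z_ix_1,\mu)$.

The new table entry is $y_\emptyset$, the value attached to the empty string. It does not depend on $\mu$.

For (C), follow the successful strategy in slot $\mu$, and name the true values while folding.

For (S), start from $x\ne\theta$. After the slots, $x=y_\mu$ has probability at most $\sigma$. If the claim is false before a folding round, then $(x_0-y_{0s})+z_i(x_1-y_{1s})$ is a nonzero affine function of $z_i$. So the claim becomes true with conditional probability at most $1/p$.

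For (H), each new entry is a known linear combination of one entry from each $g_s$. Fewer than $2^D$ new entries therefore involve fewer than $2^D$ entries of each of these independent tables. *Q.E.D.*

**Lemma 8 (squaring the error).** *Under the hypothesis of Lemma 7, there is a test from $\mathbb F^2$ to $\mathbb F^2$ with length $2p\ell+4r+1$, width at most $\max(w+p^2,p^3)$, depth $D$, and error $(\sigma+(r+1)/p)^2$.*

*Proof:* The first coin is a pair of independent, uniformly random $\mathbb F_2$-linear maps $H_1,H_2:\mathbb F^2\to\mathbb F$. The controller must move from $x$ to $(H_1x,H_2x)$. Next apply Lemma 7 to the first coordinate, with the second as memory and with coins $\omega^1$. Then apply it to the second coordinate, with the first as memory and with fresh coins $\omega^2$.

For each $i\in\{1,2\}$ and each linear map $H$, draw an independent table $g^i_H\sim\mathcal G'_{H\theta}$. Set
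$$g(H_1,H_2,\omega^1,\omega^2)=\big(g^1_{H_1}(\omega^1),\,g^2_{H_2}(\omega^2)\big).$$
Property (C) holds coordinate by coordinate. Property (H) holds because each entry of $g$ involves at most one entry of each independent table.

For (S), let $x\neq\theta$, and let $E_i$ be the event that coordinate $i$ ends up correct. Put $\sigma_i=1$ if $H_ix=H_i\theta$, and $\sigma_i=\sigma+r/p$ otherwise. Then
$$P(E_1\mid H_1,H_2)\le\sigma_1,\qquad P(E_2\mid H_1,H_2,\omega^1)\le\sigma_2 .$$
The event $E_1$ is determined by $(H_1,H_2,\omega^1)$, so $P(E_1\cap E_2)\le E[\sigma_1\sigma_2]$. Finally, $\sigma_1$ and $\sigma_2$ are independent, and each has mean at most $\sigma+(r+1)/p$. *Q.E.D.*

### 4.4. The recursion

Lemma 8 lowers an error of roughly $1/p$ to roughly $1/p^2$, and multiplies the length by about $p$. We can then afford about $p$ compositions. Together these steps multiply the depth by about $p$ and the length by about $p^2$. This is the source of the square root.

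**Lemma 9.** *Let $p=2^r$, and suppose $q=\lfloor p/(16r)\rfloor\ge1$ and $2^n\ge p^3$. For every integer $h\ge0$ there is a test from $\mathbb F$ to $\mathbb F$ with error $2r/p\le1/8$ and*
$$\text{width}\le2^{n+1}+hp^2,\qquad \text{length}\le2^np^{2h},\qquad \text{depth}\ge q^h\,\frac{2^n}{4np}.$$

*Proof:* The hypotheses force $r\ge7$ and $n\ge21$, and hence $2^n\ge2np$.

For $h=0$, hash from $\mathbb F$ to $\mathbb F_2^n$, compose $D_0=\lfloor2^n/(2np)\rfloor$ masking tests, and hash back to $\mathbb F$. The error is at most $2^{-n}+1/p+1/p\le2r/p$. The length is $2nD_0+2\le2^n$, the width is $2^{n+1}$, and the depth is $D_0\ge2^n/(4np)$.

Now take the test for some $h$, with length $\ell$. Lemma 8 gives a test on $\mathbb F^2$ with error at most $(4r/p)^2$ and length at most $3p\ell$. Hash from $\mathbb F$ to $\mathbb F^2$, compose $q$ copies of this test, and hash back to $\mathbb F$. The error is at most
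$$\frac1{p^2}+q\,\frac{16r^2}{p^2}+\frac1p\le\frac{r+2}p\le\frac{2r}p .$$
The length is at most $3qp\ell+2\le p^2\ell$. The depth is multiplied by $q$. Since $p^3\le2^{n+1}$, the bound on the width increases by $p^2$. *Q.E.D.*

## 5. Proofs of Theorems 2 and 3 and Corollary 2

### 5.1. From tests to switching problems

**Lemma 10.** *Suppose a test from $\mathbb F$ to $\mathbb F$ has width at most $k$, length $\ell$, error $\sigma$ and depth $D$. Consider switching problems with $k$ modes, horizon $T$ and costs in $\{0,1\}$.*

1. *If some integer $b$ satisfies $b(\ell+1)\le T$ and $b(1-\sigma)>2/3$, then estimating the value needs at least $2^D$ calls.*
2. *If $\ell+2\le T$ and $(1-1/p)(1-\sigma)>1/2$, then a policy with expected cost at most $\mathrm{OPT}+1/2$ on all instances needs at least $2^D$ calls before its first decision.*

*Proof:* Identify each layer with a subset of the modes. Given $\theta$, draw independent tables $g_1,\dots,g_b\sim\mathcal G_\theta$. The instance has $b$ blocks of $\ell+1$ periods, followed by periods with zero cost and constant $Y_t$.

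In the first $\ell$ periods of block $i$, the process $\mathbf Y$ reveals a fresh copy $\omega^i$ of the coins. Admissible moves cost $0$, and all other moves cost $1$. In the first period of a block, every mode is treated as the input state $0$. In the last period, $Y_t=g_i(\omega^i)$, and the cost is $1$ if $I_{t-1}\ne Y_t$ and $0$ otherwise. The cost functions do not depend on $\theta$ or on the tables.

If $\theta=0$, then $\mathrm{OPT}=0$ by (C). Suppose $\theta\ne0$. Within a block, any policy defines a strategy: imitate the policy until its first inadmissible move, and then continue arbitrarily. The block has zero cost only if this strategy ends at the table entry. By (S), $\mathrm{OPT}\ge b(1-\sigma)>2/3$.

The law of the coins is known, and the future given a history does not depend on table entries contained in that history. So a call to $\mathcal B$ can be emulated by generating coins and reading at most one entry of each table.

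Consider an algorithm making fewer than $2^D$ calls, and fix all its randomness, including the generated coins. It is then a decision tree. It reaches a given leaf exactly when each table takes prescribed values on a fixed set of fewer than $2^D$ points. By (H) and independence of the tables, the probability of this does not depend on $\theta$. So the law of the output does not depend on $\theta$. The output cannot be both at most $1/3$ with probability $2/3$ and greater than $1/3$ with probability $2/3$. This proves part 1.

For part 2, use one block, preceded by a period in which $Y_1$ is constant and every move is free. The mode chosen in that period is the input state of the test. Now $\mathrm{OPT}=0$ for every $\theta$. Draw $\theta$ uniformly. A first decision based on fewer than $2^D$ calls is independent of $\theta$, and so equals $\theta$ with probability at most $1/p$. Whatever the policy does afterwards, its expected cost is at least $(1-1/p)(1-\sigma)>1/2$. Hence its expected cost exceeds $1/2$ on some instance. *Q.E.D.*

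### 5.2. Choice of parameters

*Proof of Theorem 2:* Fix $p=2^r$, depending only on $\eta$, so large that $q=\lfloor p/(16r)\rfloor\ge p^{1-\eta}$. Choose $n$ with $k/8<2^n\le k/4$. Let $h\geq 0$ be the largest integer with $kp^{2h}\le T$, so that $h\le\log T$.

Since $T\ge k\ge C_\eta\log2$, taking $C_\eta$ large ensures that
$$2^n\ge p^3,\qquad p^2\log T\le k/2,\qquad T^{\eta/2}\ge32p^2\log_2T .$$
The test of Lemma 9 then has width at most $k$, length at most $T/4$, and error at most $1/8$. Also $\sqrt{T/k}/p\le p^h\le\sqrt T$, so its depth is at least
$$p^{h(1-\eta)}\,\frac{k}{32p\log_2T}\ \ge\ \frac{\sqrt{kT}}{32p^2\,T^{\eta/2}\log_2T}\ \ge\ \frac{\sqrt{kT}}{T^{\eta}}\ \ge\ (kT)^{1/2-\eta}.$$
Apply Lemma 10, with $b=1$ in part 1. *Q.E.D.*

*Proof of Corollary 2:* The upper bounds follow from Theorem 1 and Corollary 1 with $\epsilon=1/9$, together with Markov's inequality. For each fixed $\eta$, the hypothesis of Theorem 2 eventually holds, which gives the lower bound for switching. Lemma 4 transfers it to convex programs. *Q.E.D.*

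*Proof of Theorem 3:* Apply Lemma 9 with $r=8$, $n=24$ and $h=\lfloor k/2^{17}\rfloor$, so that $q=2$. For $k\ge2^{26}$, the test has width at most $k$, length $\ell\le2^{k/2}\le\sqrt T$, and depth $D\ge8\cdot2^{ck}$ with $c=2^{-17}$.

Compose $u=\lfloor\frac14\log_2T\rfloor$ copies of it. By Lemma 5, the result has depth $uD$, and its error $\sigma$ satisfies $1-\sigma\ge2^{-u}$. Take $b=2^u$. Then $b(1-\sigma)\ge1$ and $b(u\ell+1)\le T$. Since $u\ge\frac18\log_2T$, Lemma 10 gives
$$\mathrm{SC}(k,T)\ge2^{uD}\ge T^{D/8}\ge T^{2^{ck}}.\qquad\textit{Q.E.D.}$$

## 6. Conclusion

For $\log T\ll k\le T$, the number of simulations needed for optimal switching is $\exp((kT)^{1/2+o(1)})$. In particular, the tractability of optimal stopping is lost once the controller has logarithmically many modes. On the other hand, full exponential dependence on the horizon can be avoided whenever $k\le T^{1-\Omega(1)}$. Both results are worst-case and asymptotic, and our constants are far from practical. Several questions remain.

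**Very few modes.** For $k=o(\log T)$, Theorem 3 does not match Corollary 1. We do not determine the complexity in that range.

**Lower-order factors.** Our bounds on $\log\mathrm{SC}(k,T)$ differ by a factor $T^{o(1)}$. Can this be reduced to a power of $\log T$?

**Explicit models.** Our hard instances hide a random table in the simulator. Is switching with $O(\log T)$ modes also computationally hard when the simulator is a given small circuit?

## References

Braverman, M., S. Garg, and O. Zamir. "Tight space complexity of the coin problem." FOCS (2021).

Brennan, M., and E. Schwartz. "Evaluating natural resource investments." Journal of Business 58 (1985).

Carmona, R., and M. Ludkovski. "Pricing asset scheduling flexibility using optimal switching." Applied Mathematical Finance 15 (2008).

Cen, S., C. Cheng, Y. Chen, Y. Wei, and Y. Chi. "Fast global convergence of natural policy gradient methods with entropy regularization." Operations Research 70 (2022).

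Cetin, S., Y. Chen, and D. A. Goldberg. "Online stochastic packing and combinatorial allocation with general correlations." arXiv:2508.13458 (2025).

Chen, Y., and D. A. Goldberg. "Beating the curse of dimensionality in options pricing and optimal stopping." arXiv:1807.02227 (2018). Later titled "Polynomial time algorithm for optimal stopping with fixed accuracy."

Dinur, I. "The PCP theorem by gap amplification." Journal of the ACM 54 (2007).

Dyer, M., and L. Stougie. "Computational complexity of stochastic programming problems." Mathematical Programming 106 (2006).

Fradelizi, M., M. Madiman, and L. Wang. "Optimal concentration of information content for log-concave densities." High Dimensional Probability VII (2016).

Hanasusanto, G., D. Kuhn, and W. Wiesemann. "A comment on 'Computational complexity of stochastic programming problems'." Mathematical Programming 159 (2016).

Kalai, A., and S. Vempala. "Simulated annealing for convex optimization." Mathematics of Operations Research 31 (2006).

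Kearns, M., Y. Mansour, and A. Ng. "A sparse sampling algorithm for near-optimal planning in large Markov decision processes." Machine Learning 49 (2002).

Lan, G. "Complexity of stochastic dual dynamic programming." Mathematical Programming 191 (2022).

Lan, G., and Z. Zhou. "Dynamic stochastic approximation for multi-stage stochastic optimization." Mathematical Programming 187 (2021).

Lovász, L., and S. Vempala. "Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm." Journal of Computer and System Sciences 72 (2006).

Lund, C., L. Fortnow, H. Karloff, and N. Nisan. "Algebraic methods for interactive proof systems." Journal of the ACM 39 (1992).

Orlin, J. "A faster strongly polynomial minimum cost flow algorithm." Operations Research 41 (1993).

Prékopa, A. "On logarithmic concave measures and functions." Acta Scientiarum Mathematicarum 34 (1973).

Şen, B., Y. Hu, and D. Kuhn. "Multistage conditional compositional optimization." arXiv:2604.14075 (2026).

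Shamir, A. "How to share a secret." Communications of the ACM 22 (1979).

Shapiro, A. "On complexity of multistage stochastic programs." Operations Research Letters 34 (2006).

Swamy, C., and D. Shmoys. "Sampling-based approximation algorithms for multistage stochastic optimization." SIAM Journal on Computing 41 (2012).

Zhang, J., and P. Jaillet. "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming." arXiv:2506.15392 (2025).

Zhou, Z., G. Wang, J. Blanchet, and P. Glynn. "Unbiased optimal stopping via the MUSE." arXiv:2106.02263 (2021).
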